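# The efficiency bound when fixed effects are generated regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter is defined by smooth, exactly identified moments of an outcome and an individual fixed effect. The fixed effect enters a linear panel model with $N$ individuals, $T$ periods and sequentially exogenous errors, on which the outcome may depend. Under regularity conditions, and with the panel slope known or estimated faster than $N^{-1/2}$, we find the exact local minimax variance over total variation neighborhoods. If the outcome is determined before the last $k$ periods, this variance is a step function of the length of the panel. It equals a constant $V_q$ when $T^q\ll N\ll T^{q+1}$, for $q=0,\dots,k$, and every step can be strictly positive. We also find the bound in the setting of Huang (2026), where $\sqrt N\ll T\ll N$ and the timing of the outcome is unrestricted, when the adjustment function is smooth, involves finitely many lags and is available at the rate that paper requires. There, Huang's estimator can be strictly inefficient, and the variance achievable with observed fixed effects can be out of reach for every estimator. The bounds have a closed form at conditionally homoskedastic distributions.

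## 1 Introduction

Consider a parameter $\mu_0$ defined by
$$\mathbb E[m(W_i,\alpha_i,\mu_0)]=0,\tag{1}$$
where $W_i$ is observed and $\alpha_i$ is the fixed effect in the panel regression
$$Y_{it}=X_{it}'\beta_0+\alpha_i+u_{it}.\tag{2}$$
The errors are sequentially exogenous, and $W_i$ may depend on them. For instance, a decision to promote a worker may respond both to her ability and to her recent luck.

Huang (2026) obtains $\sqrt N$ inference on $\mu_0$ when $\sqrt N\ll T\ll N$. The method adds to $m$ the last panel residual, multiplied by an estimate of the conditional mean of $\partial_\alpha m$. The added term has a variance that does not vanish as $T$ grows, although every $\alpha_i$ is estimated consistently. This paper determines how much of that variance is necessary.

**Example 1.** Let $W_i=\mu_{01}+\mu_{02}\alpha_i+v_i$, and let the panel be a stationary Gaussian autoregression with error variance $\sigma^2$. Let $v_i$ be independent Gaussian noise plus a multiple of $u^2-\sigma^2$, where $u$ is the shock $l+1$ periods before the last one. Write $\omega^2$ for the variance of this second component. The asymptotic variance of Huang's estimator of $\mu_{02}$ is
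$$\frac{\sigma_v^2}{\sigma_\alpha^2}+\frac{\mu_{02}^2\sigma^2}{\sigma_\alpha^2}+\frac{\sigma^2\omega^2}{\sigma_\alpha^4}.\tag{3}$$
The first term is the variance with observed $\alpha_i$. We show that the local minimax variance is
$$\frac{\sigma_v^2}{\sigma_\alpha^2}+\frac1{l+1}\,\frac{\sigma^2\omega^2}{\sigma_\alpha^4}.\tag{4}$$
The second term of (3) can be removed entirely. The third can be divided by the number of periods that follow the shock, and by no more.

Huang's range of panel lengths turns out to be one step of a staircase. Suppose that $W_i$ is determined before the last $k$ periods. We obtain the exact bound $V_q$ on each range $T^q\ll N\ll T^{q+1}$, $0\le q\le k$. Its form is simplest at a distribution where the errors are homoskedastic and $W_i$ happens to be independent of the panel given $\alpha_i$, although the researcher does not assume so. If $f(W_i,\alpha_i)$ is the influence function with observed fixed effects, then
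$$V_q=\mathbb E f^2+\sum_{j=1}^q\frac{\sigma^{2j}}{(j!)^2\binom kj}\,\mathbb E\,\mathrm{Var}(\partial_\alpha^jf\mid\alpha_i).\tag{5}$$
A new term enters as $T$ falls below $N$, then $N^{1/2}$, then $N^{1/3}$, and so on. Between two thresholds, a longer history does not lower the bound.

The main work is the lower bound. Take an innovation at date $t$ that is conditionally uncorrelated with $u_{it}$. We construct distributions under which it is correlated with the $j$th power of a small displacement of the fixed effect. They satisfy sequential exogeneity exactly, and the correlation is hidden from the data up to date $t$. The displacement has size $T^{-1/2}$, so it can move the parameter by $N^{-1/2}$ when $T^j\ll N$. We then prove that these perturbations, together with those that leave the fixed effect in place, account for the whole bound. The argument needs no densities, and it allows heteroskedasticity and feedback to the regressors.

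**Literature**

The closest paper is Huang (2026), which proves a central limit theorem but no lower bound. Chen, Gu and Kwon (2025) prove that the classical errors-in-variables correction is efficient in linear regression when the noise is normal and unrelated to the outcome. Chamberlain (1992) studies efficiency under sequential moment restrictions with $T$ fixed. Bonhomme, Dano and Graham (2025) derive bounds for average effects under feedback, with $T$ fixed and a parametric outcome density. Hahn and Kuersteiner (2002) give a large-$(N,T)$ bound for the autoregressive coefficient of a Gaussian panel. Here the error distribution is unrestricted, and the bound depends on the relative growth of $N$ and $T$.

Higher-order orthogonality is due to Mackey, Syrgkanis and Zadik (2018). Bonhomme, Jochmans and Weidner (2024) apply it to fixed effects in likelihood models. Bonhomme, Jochmans, Newey and Weidner (2026) treat moment models, where Taylor polynomials and products of independent residuals reduce the bias to order $T^{-(q+1)/2}$. Our first-step moment is their device, with martingale differences in place of independent copies. The price of such robustness is discussed by Bonhomme, Jochmans and Weidner (2026) and is the subject of Escanciano and Terschuur (2026). Our bound imposes no orthogonality on the estimator. It shows which part of the price every estimator must pay at a given panel length. We are not aware of an earlier bound of this kind for (1)–(2).

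Our control variates are higher-order relatives of the moments of Arellano and Bond (1991) and Ahn and Schmidt (1995). Hiding a perturbation by matching low-order moments of a latent variable is a familiar lower-bound technique; see Cai and Low (2011).

Section 2 defines the models, Section 3 gives the estimator, and Section 4 states the theorems. Section 5 computes examples. The proofs are in the appendix.

## 2 Fixed effects and the timing of the outcome

Individuals are i.i.d., and we usually drop the index $i$. Fix $k\ge1$ and label the observed dates $\mathcal T=\{k-T+1,\dots,k\}$, so that a longer panel reaches further into the past. Let $H_t$ collect the values of $Y$ through date $t$ and of $X$ through date $\min(t+1,k)$. Sequential exogeneity means
$$E[u_t\mid\alpha,H_{t-1}]=0,\qquad t\in\mathcal T.\tag{6}$$
Error variances need not be equal across dates. We treat $\beta_0$ as known; see Remark 1. There are two models.

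* **Model A.** $W$ is part of $H_t$ for $t\ge0$. Thus $W$ may depend on all shocks through date $0$, but it does not predict the means of the last $k$ shocks. We fix an integer $q$ with $0\le q\le k$.
* **Model B.** $W$ is part of no $H_t$, and $k=q=1$. The timing restriction is replaced by condition (7) below. This is the setting of Huang (2026), with lagged outcomes among the conditioning variables.

Throughout, $C$ denotes a finite constant whose value may change.

**Assumption 1.** The parameter space $\Theta\subset\mathbb R^d$ is compact and convex, and $m$ takes values in $\mathbb R^d$. For $j\le k+1$ and $l\le2$, the derivatives $\partial_\alpha^j\partial_\mu^l m$ are continuous in $(\alpha,\mu)$ and bounded by $C(1+\|w\|+|\alpha|)^r$, for an integer $r\ge 0$.

Efficiency is evaluated near a reference distribution $Q$ of $(\alpha,W,(X_t,Y_t)_{t\le k})$, which has an infinite past. Under $Q$, let $\mathcal F_t=\sigma(\alpha,H_t)$ include that whole past, and put $\mathcal F_{-\infty}=\bigcap_t\mathcal F_t$. We write $\mathbb E$, $\mathbb E_t$ and $\|\cdot\|_2$ for the expectation, the expectation given $\mathcal F_t$, and the $L^2$ norm under $Q$. Set $p=4(r+k+1)$ and $R_t=\|W\|+|\alpha|+\|X_t\|+|u_t|$.

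**Assumption 2.**

1. For all $t\le k$, $\mathbb E_{t-1}u_t=0$, $\mathbb E_{t-1}u_t^2\ge1/C$ and $\mathbb E_{t-1}u_t^4\le C$.
2. $\sup_t\mathbb E R_t^{2p}<\infty$.
3. $\mathbb E\,m(W,\alpha,\mu)$ has a unique zero $\mu_0$, interior to $\Theta$, and $G=\mathbb E\,\partial_{\mu'}m(W,\alpha,\mu_0)$ is nonsingular.
4. In Model B only, $\mathbb E_0[\partial_\alpha m(W,\alpha,\mu)]=a(\alpha,Z,\mu)$ for a finite subvector $Z$ of $H_0$. For $j\le1$ and $l\le2$, the derivatives $\partial_\alpha^j\partial_\mu^l a$ are continuous in $(\alpha,\mu)$ and bounded by $C(1+\|z\|+|\alpha|)^r$.

**Definition 1.** Fix $\Gamma>\sup_t\mathbb ER_t^p$. The neighborhood $\mathcal P_N(\delta)$ consists of the laws $P$ of $(\alpha,W,(X_t,Y_t)_{t\in\mathcal T})$ that satisfy (6), have $\max_tE_PR_t^p\le\Gamma$, and lie within total variation distance $\delta$ of the corresponding marginal of $Q$. In Model B we also require
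$$\sup_{\mu\in\Theta}\big\|E_P[\partial_\alpha m(W,\alpha,\mu)\mid\alpha,H_0]-a(\alpha,Z,\mu)\big\|_{L^2(P)}\le\rho_N,\tag{7}$$
where $\rho_N$ is a given sequence with $T^{-1/2}\ll\rho_N\ll(T/N)^{1/2}$.

Assumption 2(ii) of Huang (2026), in its weakest form, asks for an estimate of the conditional mean in (7) with mean squared error $o_p(T/N)$. Condition (7) makes $a$ such an estimate and gives it to the researcher for free. Our lower bound is therefore not caused by the difficulty of learning that function.

If a variable has bounded second moments under $P\in\mathcal P_N(\delta)$ and under $Q$, its two expectations differ by $O(\delta^{1/2})$. Hence $E_Pm$ and its Jacobian are uniformly close to their values under $Q$. By the inverse function theorem, $E_Pm$ has a unique zero $\mu(P)$ for all small $\delta$, and $\mu(P)\to\mu_0$ uniformly as $\delta\to0$. The target is $\theta(P)=\lambda'\mu(P)$ for a fixed vector $\lambda$.

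## 3 Inference procedure

### 3.1 Constructing efficient moment conditions

Define
$$f_j=-\frac1{j!}\lambda'G^{-1}\partial_\alpha^jm(W,\alpha,\mu_0),\qquad \psi_q=f_0+\sum_{j=1}^q\mathbb E_0[f_j]\,u_1\cdots u_j .$$
In Model A, $\mathbb E_0f_j=f_j$. In Model B, $\psi_1$ is the influence function of Huang's estimator.

For a finite set of dates $A$, write $u_A=\prod_{s\in A}u_s$. Let $\mathcal C_q$ be the closed span in $L^2(Q)$ of
$$g\,(u_A-u_B)\ \text{ with }1\le|A|=|B|\le q,\qquad\text{and}\qquad g\,u_A\ \text{ with }|A|=q+1,\tag{8}$$
where $t<k$, $g\in L^2(\mathcal F_t)$ and $A,B\subset\{t+1,\dots,k\}$. When $\alpha$ is replaced by an estimate from earlier dates, variables of the first kind keep mean zero. Those of the second kind acquire a mean of the order of the $(q+1)$th power of the estimation error. Our candidate for the bound is
$$V_q=\min_{c\in\mathcal C_q}\mathbb E(\psi_q-c)^2.\tag{9}$$

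In either model, $V_0$ denotes (9) at $q=0$. It is the variance left in $f_0$ after using all the restrictions (6) with $\alpha$ observed. Since $\mathcal C_{q+1}\subset\mathcal C_q$ and $\psi_{q+1}-\psi_q\in\mathcal C_q$, we have $V_0\le V_1\le\dots\le V_k$.

### 3.2 Implementation

In (8), let $g$ range over the sines and cosines of rational linear combinations of $\alpha$ and finitely many coordinates of $H_t$. These have dense span in $L^2(\mathcal F_t)$, by uniqueness of Fourier transforms and martingale convergence. Also $\|gu_A\|_2\le C^{|A|}\|g\|_2$. We thus obtain a list $c_1,c_2,\dots$ that does not depend on $Q$ and has dense span in $\mathcal C_q$.

**Algorithm 1.** Fix a number $J$ of control variates.

1. Let $\tilde\alpha_i$ be the average of $Y_{it}-X_{it}'\beta_0$ over the first $\lfloor T/2\rfloor$ dates. Put $\hat u_{it}=Y_{it}-X_{it}'\beta_0-\tilde\alpha_i$.
2. Form
$$M_i(\mu)=\begin{cases}\displaystyle\sum_{j=0}^q\frac{\partial_\alpha^jm(W_i,\tilde\alpha_i,\mu)}{j!}\,\hat u_{i1}\cdots\hat u_{ij}&\text{in Model A},\\[2mm] m(W_i,\tilde\alpha_i,\mu)+a(\tilde\alpha_i,Z_i,\mu)\,\hat u_{i1}&\text{in Model B}.\end{cases}$$
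Let $\check\mu$ minimize the norm of $N^{-1}\sum_iM_i(\mu)$, and let $\hat G$ be the Jacobian of this average at $\check\mu$. Put $\hat\psi_i=-\lambda'\hat G^{-1}M_i(\check\mu)$.
3. Let $\hat c_i$ be $(c_1,\dots,c_J)'$ evaluated at $\tilde\alpha_i$ and $\hat u_{it}$. Let $\hat\gamma$ minimize $N^{-1}\sum_i(\hat\psi_i-\gamma'\hat c_i)^2+\|\gamma\|^2/J$.
4. Report
$$\hat\theta_J=\lambda'\check\mu-\frac1N\sum_i\hat\gamma'\hat c_i,\qquad \hat V_J=\frac1N\sum_i(\hat\psi_i-\hat\gamma'\hat c_i)^2.$$

**Remark 1.** The sample moments in the algorithm have derivatives in $\beta$ that are uniformly $O_p(1)$ near $\beta_0$. So $\beta_0$ can be replaced by any estimator with error $o_p(N^{-1/2})$. Huang assumes the faster rate $O_p((NT)^{-1/2})$.

**Remark 2.** In Model B, step 2 uses the function $a$. The rest of the proof needs only the two properties of $(\check\mu,\hat\psi_i)$ displayed in (A.7). Any first step with these properties may be substituted, including one that learns $a$ by cross-fitting.

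## 4 Asymptotic Theory

For $b>0$, define the local minimax risk
$$\mathcal R_N(\delta,b)=\inf_{\hat\theta}\ \sup_{P\in\mathcal P_N(\delta)}E_P\min\{N(\hat\theta-\theta(P))^2,\,b\}.$$
The infimum is over all functions of the observed sample, including those that use knowledge of $Q$. The results of this section hold in both models.

**Theorem 1 (lower bound).** Let Assumptions 1 and 2 hold, with $T\to\infty$ and $T^q/N\to0$. For every $b>0$ and every sufficiently small $\delta>0$,
$$\liminf_{N\to\infty}\mathcal R_N(\delta,b)\ \ge\ E\min\{V_q\eta^2,b\},\qquad\eta\sim\mathcal N(0,1).$$

**Theorem 2 (attainment).** Let Assumptions 1 and 2 hold, with $N/T^{q+1}\to0$. There are constants $V_{q,J}$, converging to $V_q$ as $J\to\infty$, with the following property. For each fixed $J$, and under every sequence $P_N\in\mathcal P_N(\delta_N)$ with $\delta_N\to0$,
$$\sqrt N(\hat\theta_J-\theta(P_N))\xrightarrow{d}\mathcal N(0,V_{q,J}),\qquad\hat V_J\xrightarrow{p}V_{q,J}.$$

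**Corollary 1.** Under Assumptions 1 and 2, if $T^q\ll N\ll T^{q+1}$, then
$$\lim_{b\to\infty}\lim_{\delta\downarrow0}\liminf_{N\to\infty}\mathcal R_N(\delta,b)=\lim_{b\to\infty}\lim_{\delta\downarrow0}\limsup_{N\to\infty}\mathcal R_N(\delta,b)=V_q .$$

In particular, the variance of Huang's estimator equals the bound in Model B if and only if $\psi_1$ is orthogonal to $\mathcal C_1$.

The projection (9) can be computed when $Q$ is conditionally homoskedastic. This is a condition on the point at which the bound is evaluated. It is not imposed on the other members of $\mathcal P_N(\delta)$.

**Theorem 3 (closed form).** Let Assumptions 1 and 2 hold. Suppose $\mathbb E_{t-1}u_t^2=\sigma^2$ for all $t$, where $\sigma^2$ is $\mathcal F_{-\infty}$-measurable, for example a function of $\alpha$. Let $e_{j,t}$ be the coefficient of $x^j$ in $\prod_{t<s\le k}(1+xu_s/\sigma^2)$, and put
$$\phi_{j,t}=\sum_{n=0}^jf_n\,e_{j-n,t},\qquad\Pi_t\phi=\mathbb E_t\phi-\mathbb E_{t-1}\phi-\frac{u_t}{\sigma^2}\mathbb E_{t-1}[\phi u_t].$$
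Then
$$V_q=V_0+\sum_{j=1}^q\sum_{t\le0}\binom{k-t}{j}^{-1}\mathbb E\big[\sigma^{2j}(\Pi_t\phi_{j,t})^2\big].\tag{10}$$

The operator $\Pi_t$ extracts the news that arrives at date $t$, net of the part that is linear in $u_t$. The binomial coefficient counts the products of $j$ residuals that can be formed after that date.

**Corollary 2.** In the setting of Theorem 3, suppose that under $Q$ the variable $W$ is independent of the panel given $\alpha$. Then $V_1=V_0=\mathbb Ef_0^2$ in Model B, while in Model A
$$V_q=\mathbb Ef_0^2+\sum_{j=1}^q\binom kj^{-1}\mathbb E\big[\sigma^{2j}\,\mathrm{Var}(f_j\mid\alpha)\big].$$

For constant $\sigma^2$, this is (5). The two models differ because (7) rules out the hidden dependence between $\partial_\alpha m$ and the fixed effect that Model A must guard against.

## 5 Examples

**Example 1 (continued).** We work in Model B. Write $v=\varepsilon+\kappa(u_{-l}^2-\sigma^2)$, with $\varepsilon$ independent noise, so that $\omega^2=2\kappa^2\sigma^4$. With $\alpha_c=\alpha-\mathbb E\alpha$,
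$$f_0=\alpha_cv/\sigma_\alpha^2,\qquad f_1=(v-\mu_{02}\alpha_c)/\sigma_\alpha^2 .$$
Computing $\mathbb E\psi_1^2$ gives (3). Since $\mathbb E_{s-1}[f_0u_s]=0$ for every $s$, we have $V_0=\sigma_v^2/\sigma_\alpha^2$ and $\Pi_t\phi_{1,t}=\Pi_tf_1$. The latter equals $\kappa(u_{-l}^2-\sigma^2)/\sigma_\alpha^2$ at $t=-l$ and is zero otherwise. So (10) gives (4).

If $\kappa\neq0$, the bound is strictly above the variance with observed fixed effects. If also $l=0$ and $\mu_{02}=0$, Huang's variance cannot be improved at all. In contrast, the exogenous design in that paper's simulations has $\kappa=0$, $\sigma^2=\sigma_\alpha^2=1/2$ and $\sigma_v^2=\mu_{02}=1$. There (3) equals $3$ and the bound equals $2$.

**Example 2.** In Model A, take $m=W\sin\alpha-\mu$ and $Y_t=\alpha+u_t$. Under $Q$, let $W\sim\mathcal N(0,1)$, $\alpha\sim U[0,2\pi]$ and the errors $u_t\sim\mathcal N(0,\sigma^2)$ be mutually independent. Corollary 2 gives
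$$V_q=\frac12\sum_{j=0}^q\frac{\sigma^{2j}}{(j!)^2\binom kj},$$
so all $k$ steps are strictly positive. With $k=3$ and $\sigma^2=3$ the values are as follows.

| Length of the panel | Local minimax variance |
|---|---|
| $N\ll T$ | $0.5$ |
| $N^{1/2}\ll T\ll N$ | $1$ |
| $N^{1/3}\ll T\ll N^{1/2}$ | $1.375$ |
| $N^{1/4}\ll T\ll N^{1/3}$ | $1.75$ |

## 6 Conclusion

When an outcome may depend on panel shocks, consistently estimated fixed effects can be less informative than observed ones, even to first order. The loss is $V_q-V_0$. It is governed by how many periods follow the dependence and by which powers of $T$ are small relative to $N$.

We have not determined the exact risk for overidentified moments, at the boundaries $T^j\asymp N$, or when $T^{k+1}=O(N)$. Assumptions stronger than (6), such as independent errors, define smaller models in which the bound may be lower.

## Appendix A. Proof of results in Section 4

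### A.1 The space of scores

Let $\mathcal S_q$ be the space of mean-zero elements of $L^2(Q)$ that are orthogonal to $\mathcal C_q$. Since $\psi_q$ and all elements of $\mathcal C_q$ have mean zero, $V_q$ is the squared norm of the projection of $\psi_q$ on $\mathcal S_q$. Thus
$$V_q=\sup_{S\in\mathcal S_q\setminus\{0\}}\frac{(\mathbb E[S\psi_q])^2}{\mathbb ES^2}.\tag{A.1}$$

Call an adapted sequence $(\ell_t)_{t\le k}$ a *tilt* if
$$\mathbb E_{t-1}\ell_t=0,\qquad\mathbb E_{t-1}[\ell_tu_t]=1,\qquad\mathbb E_{t-1}\ell_t^2\le C.$$
A uniformly bounded tilt exists. Put $u_t^\circ=u_t1\{|u_t|\le K_0\}$. By Assumption 2.1, $\mathbb E_{t-1}[u_tu_t^\circ]\ge1/C-C/K_0^2$, which is positive for large $K_0$. Take $\ell_t=(u_t^\circ-\mathbb E_{t-1}u_t^\circ)/\mathbb E_{t-1}[u_tu_t^\circ]$.

Given any tilt, define
$$L_t(x)=\prod_{t<s\le k}(1+x\ell_s)=\sum_{j\ge0}x^je_{j,t},\qquad\phi_{j,t}=\sum_{n=0}^jf_ne_{j-n,t}.$$
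Call $(j,t)$ *admissible* if $0\le j\le\min(q,k-t)$. Let
$$\mathcal K_t=\{\xi\in L^2(\mathcal F_t):\ \mathbb E_{t-1}\xi=\mathbb E_{t-1}[\xi u_t]=0\},$$
$$\mathcal K_*=\{\zeta\in L^2(\mathcal F_{-\infty}):\mathbb E\zeta=0\}\oplus\{\zeta\in L^2(Q):\mathbb E_k\zeta=0\}.$$
The last summand is trivial in Model A. Every $\zeta\in\mathcal K_*$ satisfies $\mathbb E_{s-1}[\zeta u_s]=0$ for all $s\le k$. Hence $\zeta\in\mathcal S_q$ and $\mathbb E[\zeta\psi_q]=\mathbb E[\zeta f_0]$.

**Lemma A.1.** Let $\xi\in\mathcal K_t$, $x\in\mathbb R$ and $D=\xi L_t(x)$. Then $\mathbb ED=0$ and
$$\mathbb E_{s-1}[D(u_s-x)]=0\quad\text{for all }s\le k.\tag{A.2}$$
If $(j,t)$ is admissible, then $\xi e_{j,t}\in\mathcal S_q$ and $\mathbb E[\xi e_{j,t}\psi_q]=\mathbb E[\xi\phi_{j,t}]$.

*Proof.* The bound on $\mathbb E_{s-1}\ell_s^2$ gives $D\in L^2$. We have $\mathbb E_sD=0$ for $s<t$, and $\mathbb E_sD=\xi\prod_{t<s'\le s}(1+x\ell_{s'})$ for $s\ge t$. So $\mathbb ED=0$, and (A.2) is immediate for $s<t$. For $s=t$ it follows from the definition of $\mathcal K_t$. For $s>t$ it follows from $\mathbb E_{s-1}[(1+x\ell_s)(u_s-x)]=0$.

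Take $g$ and $A$ as in (8). Applying (A.2) to the dates of $A$, from last to first, gives
$$\mathbb E[Dgu_A]=x^{|A|}\,\mathbb E[Dg].$$
So $D$ is orthogonal to the variables of the first kind in (8). Its inner product with a variable of the second kind is a polynomial in $x$ divisible by $x^{q+1}$. Taking the coefficient of $x^j$, with $j\le q$, shows that $\xi e_{j,t}\in\mathcal S_q$.

The same identity gives
$$\mathbb E[D\psi_q]=\mathbb E[Df_0]+\sum_{n=1}^qx^n\,\mathbb E[D\,\mathbb E_0f_n].$$
Take the coefficient of $x^j$. In Model A this is $\mathbb E[\xi\phi_{j,t}]$, because $\mathbb E_0f_n=f_n$. In Model B, $f_1$ appears only when $j=1$, through $\mathbb E[\xi\,\mathbb E_0f_1]$. Admissibility then forces $t\le0$, so this term equals $\mathbb E[\xi f_1]$. ∎

**Lemma A.2.** For any tilt, $\mathcal S_q$ is the closed span of $\mathcal K_*$ and the variables $\xi e_{j,t}$, with $\xi\in\mathcal K_t$ and $(j,t)$ admissible. If the tilt is bounded, it suffices to use bounded elements of $\mathcal K_*$ and $\mathcal K_t$.

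*Proof.* One inclusion has been shown. For the other, take $S\in\mathcal S_q$. After subtracting its projection on $\mathcal K_*$, we may assume that $S$ is $\mathcal F_k$-measurable and $\mathbb E[S\mid\mathcal F_{-\infty}]=0$.

For $0\le j\le q+1$ and $t\le k-j$, put
$$S_{j,t}=\mathbb E_t[Su_A],\qquad A\subset\{t+1,\dots,k\},\quad|A|=j.$$
This is in $L^2$ by the conditional Cauchy–Schwarz inequality. Orthogonality to (8) says that it does not depend on the choice of $A$, and that $S_{q+1,t}=0$. For admissible $(j,t)$, it follows that
$$\mathbb E_{t-1}S_{j,t}=S_{j,t-1},\qquad\mathbb E_{t-1}[S_{j,t}u_t]=S_{j+1,t-1}.\tag{A.3}$$
Therefore $\xi_{j,t}=S_{j,t}-S_{j,t-1}-\ell_tS_{j+1,t-1}$ belongs to $\mathcal K_t$.

Let $U_t=\sum_{j\le\min(q,k-t)}S_{j,t}e_{j,t}$, so that $U_k=S$. We have $e_{j,t-1}=e_{j,t}+\ell_te_{j-1,t}$, with $e_{-1,t}=e_{k-t+1,t}=0$. Together with $S_{q+1,\cdot}=0$, this gives
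$$U_t-U_{t-1}=\sum_{j\le\min(q,k-t)}\xi_{j,t}e_{j,t}.$$
So $S-U_{-K}$ lies in the stated span, and it remains to prove that $\|U_{-K}\|_2\to0$ as $K\to\infty$.

The coefficient of $x^j$ in $\prod_{t<s'\le s}(1+x\ell_{s'})$ is a martingale in $s$. Its increment is $\ell_s$ times the previous coefficient of $x^{j-1}$. Induction on $j$ therefore gives $\mathbb E_te_{j,t}^2\le C^j\binom{k-t}j$. Hence it suffices to show
$$d_j(K):=\|S_{j,-K}\|_2^2=o(K^{-j}),\qquad0\le j\le q.$$

For $j=0$ this is backward martingale convergence. Next, (A.3) implies $\|S_{j+1,t-1}\|_2^2\le C\|S_{j,t}-S_{j,t-1}\|_2^2$. Sum over $-K<t\le-\lfloor K/2\rfloor$. Each term on the left is at least $d_{j+1}(K)$, and the increments on the right are orthogonal. Thus
$$\tfrac K2\,d_{j+1}(K)\le C\,d_j(\lfloor K/2\rfloor),$$
and the claim follows by induction.

Finally, suppose the tilt is bounded. If $\xi^\circ$ is a truncation of $\xi\in\mathcal K_t$, then $\xi^\circ-\mathbb E_{t-1}\xi^\circ-\ell_t\mathbb E_{t-1}[\xi^\circ u_t]$ is a bounded element of $\mathcal K_t$. It converges to $\xi$ in $L^2$ as the truncation level grows. For $\mathcal K_*$, truncate each of the two components and subtract its mean, respectively its conditional mean given $\mathcal F_k$. ∎

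### A.2 Proof of Theorem 1

Use a bounded tilt. Fix $K\ge1$ and a nonzero finite sum
$$S=\zeta+\sum_{j,t}\xi_{j,t}e_{j,t},$$
taken over admissible pairs with $t>-K$, where $\zeta\in\mathcal K_*$ and $\xi_{j,t}\in\mathcal K_t$ are bounded. By Lemma A.2 and (A.1), it suffices to prove the theorem with $(\mathbb E[S\psi_q])^2/\mathbb ES^2$ in place of $V_q$. Constants below may depend on $S$ and on a fixed local parameter $\tau\in\mathbb R$.

**Step 1: the alternatives.** Put $h=T^{-1/2}$, $\epsilon=(T^q/N)^{1/6}$, and $x_n=nh$ for $n=0,\dots,q$. Define the finite-difference weights
$$w_{jn}=\frac{(-1)^{j-n}}{j!\,h^j}\binom jn,$$
which are zero for $n>j$. For every real $C^j$ function $F$, the mean value theorem for finite differences gives
$$\sum_nw_{jn}F(x_n)=F^{(j)}(x^*)/j!\quad\text{for some }x^*\in[0,jh].\tag{A.4}$$

Let $\chi$ be the indicator of the event that
$$\prod_{k-T<s\le-K}(1+x_n\ell_s)\ge\epsilon\quad\text{for all }n.$$
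It is $\mathcal F_{-K}$-measurable, so $\chi\xi_{j,t}\in\mathcal K_t$. For large $N$, the logarithm of the product is at least $x_n\sum_s\ell_s-x_n^2\sum_s\ell_s^2$. This is $O_p(1)$ under $Q$, because the $\ell_s$ are bounded martingale differences. Since $\epsilon\to0$, we get $Q(\chi=1)\to1$.

Define
$$\bar\pi_0=1-q\epsilon,\qquad\bar\pi_n=\epsilon L_{k-T}(x_n)\quad(1\le n\le q),$$
$$D_n=1\{n=0\}\,\zeta+\chi\sum_{j,t}w_{jn}\,\xi_{j,t}L_t(x_n),\qquad\pi_{\tau,n}=\bar\pi_n+\tau N^{-1/2}D_n .$$
We have $|D_n|\le CT^{q/2}$, so $N^{-1/2}|D_n|\le C\epsilon^3$. For large $N$, $\bar\pi_0\ge1/2$ and all $\bar\pi_n$ are positive. For $n\ge1$, $D_n$ vanishes unless $\chi=1$. In that case $\bar\pi_n\ge\epsilon^2/2$, because the last $K+k$ factors of $L_{k-T}(x_n)$ tend to one uniformly. Hence
$$|\pi_{\tau,n}/\bar\pi_n-1|\le C\epsilon.\tag{A.5}$$
Also $\sum_n\mathbb E\bar\pi_n=1$, and $\mathbb ED_n=0$ by Lemma A.1.

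Write $O=(\alpha,W,(X_t,Y_t)_{t\le k})$. For large $N$, $\pi_{\tau,n}(O)$ is a probability density for the pair $(O,n)$, relative to $Q$ times counting measure. Draw $(O,n)$ from it and declare the fixed effect to be $\alpha+x_n$, leaving $W$, $X$ and $Y$ unchanged. The errors become $u_t-x_n$. Let $P_\tau$ be the resulting law, restricted to the dates in $\mathcal T$.

**Step 2: $P_\tau\in\mathcal P_N(\delta)$ for large $N$.** For each $n$ and each $s\in\mathcal T$,
$$\mathbb E_{s-1}[\pi_{\tau,n}(u_s-x_n)]=0.$$
For the part $\bar\pi_n$, this follows from $\mathbb E_{s-1}[(1+x_n\ell_s)(u_s-x_n)]=0$. For $D_n$, it follows from (A.2) and $\mathbb E_{s-1}[\zeta u_s]=0$. Multiplying by any bounded function of $(\alpha+x_n,H_{s-1})$, taking expectations and summing over $n$ proves (6) under $P_\tau$.

By (A.5), $\pi_{\tau,0}\ge1-C\epsilon$. Since $x_0=0$, the total variation distance from $Q$ is at most $C\epsilon$.

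Next, $\mathbb EL_{k-T}(x_n)^2\le(1+Cx_n^2)^T\le C$. The Cauchy–Schwarz inequality and Assumption 2.2 give, uniformly in $t$,
$$E_{P_\tau}R_t^p\le(1+C\epsilon)\,\mathbb ER_t^p+C\epsilon .$$
This is below $\Gamma$ for large $N$.

In Model B we must also verify (7). Here $\pi_{\tau,1}$ is an $\mathcal F_0$-measurable multiple of $1+h\ell_1$. The density $\pi_{\tau,0}$ is close to one, and it is $\mathcal F_0$-measurable up to a term bounded by $CN^{-1/2}\le Ch$. So $\pi_{\tau,n}/\mathbb E_0\pi_{\tau,n}=1+O(h)$ uniformly, for $n=0,1$.

By the bounds on $\partial_\alpha m$, $\partial_\alpha^2m$ and $\partial_\alpha a$, the conditional mean of $\partial_\alpha m(W,\alpha+x_n,\mu)$ given $(\mathcal F_0,n)$ therefore differs from $a(\alpha+x_n,Z,\mu)$ by at most
$$Ch\,\mathbb E_0(1+\|W\|+\|Z\|+|\alpha|)^r .$$
The densities are bounded in $L^2(Q)$, so this bound has $L^2$ norm $O(h)$ under the alternative. By Jensen's inequality the same holds after conditioning only on the new fixed effect and the observed $H_0$. Since $h=o(\rho_N)$, (7) follows.

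**Step 3: the change in the parameter.** Let $\mu^\tau=\mu(P_\tau)$, which tends to $\mu_0$ by Step 2. By construction,
$$E_{P_\tau}m(\cdot,\mu)=E_{P_0}m(\cdot,\mu)+\tau N^{-1/2}\nu_N(\mu),\qquad\nu_N(\mu)=\sum_n\mathbb E[D_n\,m(W,\alpha+x_n,\mu)],$$
where $P_0$ is $P_\tau$ at $\tau=0$.

Apply (A.4) to each coordinate of $x\mapsto L_t(x)\,m(W,\alpha+x,\mu^\tau)$. Dominated convergence and the Leibniz rule show that $\nu_N(\mu^\tau)$ converges to a vector $\nu$ with
$$-\lambda'G^{-1}\nu=\mathbb E[\zeta f_0]+\sum_{j,t}\mathbb E[\xi_{j,t}\phi_{j,t}]=\mathbb E[S\psi_q].$$
The last equality is Lemma A.1. Subtracting the equations that define $\mu^\tau$ and $\mu^0$ gives
$$(G+o(1))(\mu^\tau-\mu^0)+\tau N^{-1/2}(\nu+o(1))=0 .$$
Hence
$$\sqrt N\{\theta(P_\tau)-\theta(P_0)\}\to\tau\,\mathbb E[S\psi_q].$$

**Step 4: the information.** Let the researcher observe all of $O$ and hide only $n$. This can only lower the risk. The density of $O$ relative to $Q$ is $\bar\pi+\tau N^{-1/2}S_N$, where $\bar\pi=\sum_n\bar\pi_n$ and $S_N=\sum_nD_n$. By (A.4),
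$$S_N=\zeta+\chi\sum_{j,t}\xi_{j,t}\,(e_{j,t}+O(h)).$$
Although each $D_n$ can be of order $T^{q/2}$, their sum is uniformly bounded and converges to $S$ in probability. Moreover, $\bar\pi\ge1/2$ and $\bar\pi\to1$ in $L^1(Q)$.

At $\tau=0$, the score $S_N/\bar\pi$ is thus uniformly bounded, has mean zero, and has variance $\mathbb E[S_N^2/\bar\pi]\to I:=\mathbb ES^2$. Expand the logarithm and apply the Lindeberg theorem and the law of large numbers. The log likelihood ratio of $N$ observations is
$$\tau\Lambda_N-\tfrac12\tau^2I+o_p(1),\qquad\Lambda_N\xrightarrow{d}\mathcal N(0,I).$$

**Step 5: conclusion.** We use the Hájek–Le Cam local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Suppose the preceding expansion holds for each $\tau$, and $\sqrt N\{\theta(P_\tau)-\theta(P_0)\}\to\tau\dot\theta$. Then every estimator sequence satisfies
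$$\sup_{F}\liminf_N\max_{\tau\in F}E_\tau\min\{N(\hat\theta-\theta(P_\tau))^2,b\}\ge E\min\{\eta^2\dot\theta^2/I,\,b\},$$
where $F$ ranges over the finite subsets of $\mathbb R$. Here $\dot\theta=\mathbb E[S\psi_q]$ by Step 3, and each finite family of alternatives eventually lies in $\mathcal P_N(\delta)$ by Step 2. ∎

### A.3 Proof of Theorem 2 and Corollary 1

Write $E$ for expectation under $P_N$, $\mu_N=\mu(P_N)$, and $\mathbb G_N\phi=N^{-1/2}\sum_i(\phi_i-E\phi)$. We regard $\psi_q$ and $c=(c_1,\dots,c_J)'$ as fixed functions of finitely many coordinates. In Model B this uses $\mathbb E_0f_1=-\lambda'G^{-1}a(\alpha,Z,\mu_0)$.

**Step 1: bias.** Let $\Delta=\alpha-\tilde\alpha$, so that $\hat u_t=u_t+\Delta$. Burkholder's inequality gives $\|\Delta\|_{L^p(P_N)}\le CT^{-1/2}$. By Hölder's inequality and the choice of $p$, the variables $\psi_q$, $c$ and $\hat c$ have bounded fourth moments. So do the suprema over $\mu$ of the norms of $M(\mu)$ and its first two derivatives.

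For fixed $t$ and large $N$, $\Delta$ is a function of $(\alpha,H_t)$. Repeated use of (6) gives
$$E[\hat u_A\mid\alpha,H_t]=\Delta^{|A|},\qquad A\subset\{t+1,\dots,k\}.\tag{A.6}$$
Each coordinate of $E\hat c$ is therefore either zero or $O(T^{-(q+1)/2})=o(N^{-1/2})$.

In Model A, (A.6) shows that $E[M(\mu)\mid\alpha,H_0]$ is the Taylor polynomial of order $q$ for $m(W,\alpha,\mu)$ around $\tilde\alpha$. Hence $EM(\mu)-Em(W,\alpha,\mu)=O(T^{-(q+1)/2})$.

In Model B, expand $m$ to first order and use the bound on $\partial_\alpha a$. This gives
$$EM(\mu)-Em(W,\alpha,\mu)=E\big[\{a(\alpha,Z,\mu)-\partial_\alpha m(W,\alpha,\mu)\}\Delta\big]+O(T^{-1}),$$
which is $O(\rho_NT^{-1/2}+T^{-1})$ by (7).

In both models the bias is $o(N^{-1/2})$, uniformly in $\mu$. Likewise, (A.6) and the derivative bounds give $E\partial_{\mu'}M-E\partial_{\mu'}m=O(T^{-1/2})$.

**Step 2: the first-step estimator.** By compactness and the envelopes in Step 1, $N^{-1}\sum_iM_i(\mu)$ and its Jacobian converge uniformly in probability to $\mathbb Em(W,\alpha,\mu)$ and its Jacobian. With probability tending to one, the sample moment then has a unique zero, which is $\check\mu$. Moreover, $\check\mu\to\mu_0$ and $\hat G\to G$ in probability. A mean value expansion and Step 1 give
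$$\sqrt N(\check\mu-\mu_N)=-G^{-1}\mathbb G_NM(\mu_N)+o_p(1).$$

The derivative bounds imply
$$\|-\lambda'G^{-1}M(\mu_N)-\psi_q\|_{L^2(P_N)}+\|\hat c-c\|_{L^2(P_N)}\le C(T^{-1/2}+\|\mu_N-\mu_0\|)\to0 .$$
Consequently $N^{-1/2}\sum_i\hat c_i=\mathbb G_Nc+o_p(1)$, and
$$\sqrt N(\lambda'\check\mu-\theta(P_N))=\mathbb G_N\psi_q+o_p(1),\qquad\frac1N\sum_i(\hat\psi_i-\psi_{q,i})^2=o_p(1).\tag{A.7}$$

**Step 3: the control variates.** Bounded fourth moments and convergence in total variation imply that the first two moments of $(\psi_q,c)$ under $P_N$ converge to those under $Q$. Therefore
$$\hat\gamma\xrightarrow{p}\gamma_J=(\mathbb E[cc']+J^{-1}\mathrm{Id})^{-1}\mathbb E[c\psi_q],\qquad\hat V_J\xrightarrow{p}V_{q,J}:=\mathbb E(\psi_q-\gamma_J'c)^2 .$$
It follows that $\sqrt N(\hat\theta_J-\theta(P_N))=\mathbb G_N(\psi_q-\gamma_J'c)+o_p(1)$. The Lyapunov theorem gives the normal limit.

Let $\gamma$ be any finitely supported coefficient sequence. For all large $J$, the minimizing property of $\gamma_J$ gives
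$$V_q\le V_{q,J}\le\mathbb E\Big(\psi_q-\sum_n\gamma_nc_n\Big)^2+\|\gamma\|^2/J .$$
Since the list has dense span in $\mathcal C_q$, $V_{q,J}\to V_q$. This proves Theorem 2.

For Corollary 1, we have $\lim_{\delta\downarrow0}\limsup_N\mathcal R_N(\delta,b)\le V_{q,J}$ for each $J$ and $b$. Otherwise we could choose a subsequence, radii $\delta_N\to0$ and laws $P_N\in\mathcal P_N(\delta_N)$ along which the truncated risk of $\hat\theta_J$ exceeds $V_{q,J}$ by a fixed amount. That contradicts Theorem 2. Let $J\to\infty$, combine with Theorem 1, and let $b\to\infty$. ∎

### A.4 Proof of Theorem 3 and Corollary 2

Use the tilt $\ell_t=u_t/\sigma^2$, and write $\ell_A=\prod_{s\in A}\ell_s$. The operator $\Pi_t$ is the orthogonal projection on $\mathcal K_t$. Conditioning from the last date backward gives $\mathbb E_t[\ell_A\ell_B]=1\{A=B\}\sigma^{-2|A|}$ for $A,B\subset\{t+1,\dots,k\}$. Hence
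$$\mathbb E_t[e_{j,t}e_{j',t}]=1\{j=j'\}\binom{k-t}j\sigma^{-2j}.$$

So the spaces $\mathcal K_te_{j,t}$ with the same $t$ and different $j$ are orthogonal. If $t<t'$ and $\xi\in\mathcal K_t$, then $\mathbb E_{t'}[\xi e_{j,t}e_{j',t'}]$ is affine in $u_{t'}$ with $\mathcal F_{t'-1}$-measurable coefficients, and is therefore orthogonal to $\mathcal K_{t'}$. So spaces with different dates are orthogonal too. All of them are orthogonal to $\mathcal K_*$. By Lemma A.2, these spaces form an orthogonal decomposition of $\mathcal S_q$.

By Lemma A.1, the squared norm of the projection of $\psi_q$ on $\mathcal K_te_{j,t}$ is
$$\sup_{\xi\in\mathcal K_t}\Big\{2\,\mathbb E[\xi\,\Pi_t\phi_{j,t}]-\binom{k-t}j\mathbb E[\sigma^{-2j}\xi^2]\Big\}=\binom{k-t}j^{-1}\mathbb E[\sigma^{2j}(\Pi_t\phi_{j,t})^2].$$
The supremum is attained at $\xi=\binom{k-t}j^{-1}\sigma^{2j}\Pi_t\phi_{j,t}$, which lies in $\mathcal K_t$.

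The contribution of $\mathcal K_*$ and the terms with $j=0$ add up to $V_0$, by the same decomposition at $q=0$. Terms with $j\ge1$ and $t\ge1$ occur only in Model A. They vanish, because $\mathbb E_t\phi_{j,t}=f_j$ is then $\mathcal F_{t-1}$-measurable. This proves (10).

For Corollary 2, let $\bar f_j=\mathbb E[f_j\mid\alpha]$. The difference $f_j-\bar f_j$ has mean zero given $\alpha$ and the whole panel. It lies in $\mathcal K_0$ in Model A and in $\mathcal K_*$ in Model B. In both cases $f_0\in\mathcal S_0$, so $V_0=\mathbb Ef_0^2$.

For $t<0$ in Model A, and for $t\le0$ in Model B, we have $\mathbb E_t\phi_{j,t}=\bar f_j$ and hence $\Pi_t\phi_{j,t}=0$. For $t=0$ in Model A, we have $\mathbb E_0\phi_{j,0}=f_j$ and hence $\Pi_0\phi_{j,0}=f_j-\bar f_j$. Substituting in (10) completes the proof. ∎
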